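# Conservative Interleaving for Every Visitor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative interleaving bandits keep each recommendation nearly as good as a baseline for the average visitor. We ask whether the same can be promised to the visitor who receives it. The obstacle is that this visitor never responds to both the recommendation and the baseline, so her loss is unobserved. A/B tests cannot even identify its distribution. We show that interleaved actions identify it to within $O(\kappa)$ items, where $1/\kappa$ is a percolation threshold of the matroid. For every matroid, the least per-visitor tolerance that permits sublinear regret is of order between $\sqrt\kappa$ and $\kappa$. For laminar matroids it is of order $\kappa$. In the worst case over matroids of rank $K$ it is $\Theta(\sqrt K)$. It is $\Theta(1)$ for top-$K$ recommendation, and $\Theta(K^{1/(\ell+1)})$ when $\ell$ movies must come from each genre.

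## 1 Introduction

Suppose that a movie service shows a default list of $K$ movies and wants to learn a better one. Katariya, Kveton, Wen, and Potluru [1] proposed to explore by interleaving a few new movies with trusted ones, so that no visitor receives a disastrous list. They require that all but $m=\alpha K$ of the recommended items be as good as matching items of the default list.

That requirement compares *mean* weights. Suppose that 60% of visitors like only the movies in a new list, and 40% like only those in the default list. Every new movie is better on average. Therefore the algorithm of [1] safely converges to the new list, and two visitors in five lose every movie that they like.

This leads to our question: *how large must $m$ be if the guarantee is to hold for each visitor's own weights?* An agent could stay within $m$ swaps of the baseline forever, but it would miss distant lists that everybody prefers. To adopt such a list, it must verify that few visitors lose by the change, and this depends on a joint distribution that no action reveals.

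We make four contributions. First, we formulate the per-visitor constraint and its *critical tolerance* $m^*$. Second, we prove an approximation theorem for matroids, which shows that interleaving determines the distribution of individual losses up to a *percolation number* $\kappa\le\sqrt{2K}$. Third, we give an algorithm that needs tolerance $O(\kappa)$ and has the usual $O(\sqrt{KLn\log n})$ leading regret on $L$ items in $n$ steps. Finally, we prove lower bounds. They show that $m^*$ is bounded on a class of problems exactly when $\kappa$ is, and they determine the order of $m^*$ for all nested quota constraints. They also show that tolerances well below $\sqrt K$ need very long horizons.

## 2 Setting

Section 2.1 recalls the learning model, Section 2.2 states our constraint, and Section 2.3 defines the parameters in our bounds. The symbols $c$ and $C$ denote positive absolute constants, and logarithms are natural.

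### 2.1 Matroid Semi-Bandits

Let $\mathcal B$ be the bases of a matroid of rank $K\ge1$ on $E=[L]$, and let $B_0\in\mathcal B$ be the baseline. Subsets of bases are *independent*, and minimal dependent sets are *circuits*.

The visitor at time $t$ has weights $\mathbf w_t\in[0,1]^E$, drawn i.i.d. from an unknown distribution $P$. The coordinates may be arbitrarily dependent. The agent chooses $\mathbf A_t\in\mathcal B$, observes $\mathbf w_t(e)$ for $e\in\mathbf A_t$, and earns $f(\mathbf A_t,\mathbf w_t)$, where $f(A,w)=\sum_{e\in A}w(e)$. It may randomize and it knows the horizon $n$.

### 2.2 Individual Conservativeness

The *harm* of action $A$ to a visitor with weights $w$ is
$$H_A(w)=f(B_0,w)-f(A,w).$$
Fix $\delta\in(0,1/6]$ and an integer $m\ge1$.

**Definition 1.** An agent is *$(m,\delta)$-conservative* if, for every $P$ and every $t\le n$,
$$\Pr\big(H_{\mathbf A_t}(\mathbf w_t)>m\big)\le\delta. \tag{1}$$

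For binary weights, $H_A(w)\le m$ holds exactly when $A$ can be matched to $B_0$ so that at most $m$ items weigh less than their partners. In this case, which covers the experiments of [1], (1) is their constraint with $\mathbf w_t$ in place of its mean.

The agent competes with the actions that leave almost nobody worse off,
$$\mathcal B_\delta=\{A\in\mathcal B: P(H_A>0)\le\delta/2\}.$$
The factor $1/2$ leaves room for estimation error. The regret is
$$R(n)=n\max_{A\in\mathcal B_\delta}\mathbb E f(A,\mathbf w_1)-\mathbb E\sum_{t=1}^n f(\mathbf A_t,\mathbf w_t).$$

**Definition 2.** The *critical tolerance* $m^*$ is the least integer $m\ge1$ for which some $(m,\delta)$-conservative agent has $\limsup_n R(n)/n\le0$ for every $P$.

An A/B test says little about harm. Let $A$ be disjoint from $B_0$, and let all weights on $B_0$ equal one fair coin. The weights on $A$ may all equal this coin, or all equal its complement. Then $H_A=0$ in the first case and $H_A=\pm K$ in the second. Showing only $A$ and $B_0$ never separates the two cases, whereas one interleaved action does.

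### 2.3 Percolation and Packing Numbers

The harm of $A$ depends only on the items in $F_A=A\triangle B_0$. For $F\subseteq E$, let $F[p]$ contain each item of $F$ independently with probability $p$. Let $1/\kappa(F)$ be the largest $p\in[0,1]$ such that $F[p]$ is independent with probability at least $1/2$. The *percolation number* is
$$\kappa=\max_{A\in\mathcal B}\kappa(F_A).$$

The *packing number* $\kappa_{\rm pack}$ is the largest value of $\nu^{1/g}$ such that some $F_A$ contains $\nu\ge 1$ disjoint circuits of size $g$. It is $1$ if no $F_A$ contains a circuit.

## 3 Algorithm

Our algorithm, *Audited UCB* (A-UCB), approximates the indicator of harm by a sum of terms, each of which is visible in one interleaved action.

Let $x_e=w(e)$ for $e\in B_0$ and $x_e=-w(e)$ otherwise, so that $H_A(w)=\sum_{e\in F_A}x_e$. Let $\mathcal S$ be the family of independent sets of size at most $d$. For a function $\psi:\mathbb R\to\mathbb R$, define
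$$\Delta_S(w)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\psi\Big(\sum_{e\in T}x_e\Big),\qquad Q_A(w)=\sum_{S\in\mathcal S,\ S\subseteq F_A}\Delta_S(w). \tag{2}$$
Summing $\Delta_S$ over all subsets of $F_A$ would give exactly $\psi(H_A)$. The proxy $Q_A$ keeps only terms that are small enough to list and possible to observe.

The algorithm uses a smooth step from $0$ to $1$. Let $r=\lceil2\log(20/\delta)\rceil$ and
$$\chi(u)=\int_{-\infty}^u\frac{1-\cos v}{\pi v^2}\,dv,\qquad \psi(x)=\Big(\frac{1+\chi(20rx/m-10r)}2\Big)^r. \tag{3}$$
Its other parameters are
$$d=\lceil2400\,r^2K/m\rceil,\qquad N=\big\lceil800\,e^{2d}\delta^{-2}\log(20nL^d/\delta)\big\rceil.$$

**Algorithm 1 (A-UCB).**

1. *Audit.* For each nonempty $S\in\mathcal S$:
   - Extend $S$ to a basis $A_S\subseteq S\cup B_0$.
   - At each step, test $A_S$ with probability $\delta/2$ and otherwise play $B_0$. Stop after $N$ tests.
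   - Let $\hat\theta_S$ be the average of $\Delta_S$ over these tests.
2. *Certify.* Set $\hat\theta_\emptyset=\psi(0)$. Let $\mathcal C$ consist of all $A\in\mathcal B$ such that $\hat Q_A=\sum_{S\in\mathcal S,\,S\subseteq F_A}\hat\theta_S\le0.7\delta$.
3. *Optimize.* Run CombUCB1 [2] on the action set $\mathcal C$ until time $n$.

The term $\Delta_S$ does not depend on $A$, so one audit serves all candidate actions. The family $\mathcal C$ need not be a matroid, which is why the last stage uses a general semi-bandit algorithm.

## 4 Analysis

Section 4.1 contains the upper bounds and Section 4.2 the lower bounds. We combine them in Section 4.3. Here we give the ideas, and all proofs are in the Appendix.

### 4.1 A-UCB: Upper Bounds

**Theorem 1.** If $m\ge6400r^2\kappa$, then A-UCB is $(m,\delta)$-conservative.

If $m\ge6400r^2\sqrt{2K}$, then more is true on every matroid. No audit action can harm any visitor by more than $m$. Moreover, with probability at least $1-\delta/(10n)$, every action $A$ that is ever played satisfies $P(H_A>m)\le\delta$.

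**Theorem 2 (Regret of A-UCB).** If $m\ge6400r^2\kappa$, then
$$R(n)\le47\sqrt{KLn\log n}+CK(8L)^d\delta^{-3}\log(nL/\delta).$$

*Proof idea.* By Möbius inversion, the main error in $Q_A\approx\psi(H_A)$ is a sum of high-order differences of $\psi$, indexed by unions of circuits. We show that $F_A$ contains at most $(4\kappa)^i$ such sets of size $i$. The derivatives of $\psi$ decay fast enough to offset this count.

The same approximation gives a statement about identification.

**Theorem 3.** If $P$ and $P'$ have the same marginal on every basis, then for every $A\in\mathcal B$ the laws of $H_A$ under $P$ and $P'$ are within Wasserstein-1 distance $C\kappa$.

### 4.2 Lower Bounds

Both lower bounds use only binary weights.

**Theorem 4.** If $m\le c\max\{\sqrt\kappa,\kappa_{\rm pack}\}$, then there is a distribution on which every $(m,\delta)$-conservative agent has $R(n)\ge n/9$ for all $n$.

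*Proof idea.* We construct two populations with identical marginals on all bases. In one, 90% of visitors have harm $0$. In the other, 90% have harm $m+1$. Their difference is a combination of discrete derivatives along dependent sets, which no action can detect.

**Theorem 5.** Suppose that some basis is disjoint from $B_0$ and $m\le c\sqrt K$. Then there is a distribution on which every $(m,\delta)$-conservative agent has $R(n)\ge n/9$ for all $n\le\exp(cK/m^2)$.

### 4.3 Discussion

A matroid is *laminar* if it is defined by upper quotas on a family of sets, any two of which are nested or disjoint.

**Corollary 1.** For every matroid and baseline,
$$c\max\{\sqrt\kappa,\kappa_{\rm pack}\}\le m^*\le C\kappa\log^2(1/\delta),\qquad \kappa\le\sqrt{2K}.$$
For laminar matroids, $\kappa\le16\kappa_{\rm pack}$. For spanning trees of graphs with maximum degree $D$, $\kappa\le4D\kappa_{\rm pack}$. Hence $m^*=\Theta(\kappa)$ in both classes, for fixed $\delta$ and $D$.

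Two remarks are in order. First, exchangeability alone does not settle our problem. Under the constraint of [1], tolerance $1$ suffices on every matroid. Under (1), the answer depends on how many short circuits a new action forms with the baseline, because the items of a circuit can never be shown together.

Second, the scale $\sqrt K$ matters even when $\kappa$ is small. Above it, up to the factor $r^2$, exploration never needs an unsafe action. Below it, Theorem 5 forces a waiting time of $\exp(cK/m^2)$. When $m=\alpha K$ for fixed $\alpha$ and $\delta$, the order $d$ is constant and the bound in Theorem 2 is polynomial in $K$ and $L$.

## 5 Examples

Suppose that there are $K/\ell$ genres, each with at least $2\ell$ movies, and that an action takes $\ell$ movies from each genre. The circuits are the sets of $\ell+1$ movies from one genre. A set $F_A$ has at most $2\ell$ movies per genre, so it holds at most $K/\ell$ disjoint circuits. Equality holds when $A\cap B_0=\emptyset$. Thus $\kappa_{\rm pack}=(K/\ell)^{1/(\ell+1)}$. For fixed $\delta$, Corollary 1 gives
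$$m^*=\Theta\big(K^{1/(\ell+1)}\big),$$
uniformly in $\ell$.

| Constraint | Critical tolerance |
|---|---|
| One movie per genre (diverse top-$K$ in [1]) | $\Theta(K^{1/2})$ |
| Two movies per genre | $\Theta(K^{1/3})$ |
| $\ell\ge\log K$ movies per genre | $\Theta(1)$ |
| No genres (top-$K$ in [1]) | $\Theta(1)$ |

The two recommendation problems of [1] therefore lie at opposite extremes among all matroids.

## 6 Related Work

Our model comes from Katariya et al. [1]. Takemura [3] extends it to contexts and obtains nearly minimax regret. Both works constrain expected rewards. An algorithm that converges to the best basis on average violates (1) for every $m<K$, as the example in Section 1 shows. Wu et al. [4] and Hu et al. [5] impose cumulative baseline constraints. Hou et al. [6] constrain the sum of item variances in each action. None of these compares two actions on the same visitor.

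That comparison is studied in causal inference. Fan and Park [7] and Kallus [8] give sharp bounds on the distribution of individual effects and on the fraction harmed. Li et al. [9] learn policies under a no-harm criterion. In these works each individual receives one whole treatment. Our gain comes from showing parts of both, and it uses the assumption of [1] that an item's weight does not depend on the other displayed items. Repeated measurements can also identify effect distributions under restrictions on the noise [10], while we allow arbitrary $P$.

For uniform matroids, our identification problem is that of bounded indistinguishability, whose duality with polynomial approximation is developed by Bogdanov et al. [11]. Bounding Wasserstein distance through Jackson-type approximation is also known, for instance from Tian et al. [12]. Theorem 3 carries this approach to the independent sets of any matroid.

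Samorodnitsky [13] bounds weight enumerators of binary codes by the nullity of random subsets. Our Lemma 2 is in that spirit, but counts all unions of circuits in an arbitrary matroid. Its proof combines a Bollobás-type disjoint-events argument with the standard comparison for random-cluster measures [14].

## 7 Conclusions

Interleaving reveals who loses from a change, to an accuracy governed by the circuits of the action space. This is enough to learn while protecting individual visitors.

Three questions remain. First, we do not know the exact order of $m^*$ for general matroids, where our bounds are quadratically related. Second, A-UCB is not computationally efficient, its constants are large, and its audit term does not match Theorem 5. Third, for small tolerances the audit shows possibly unsafe actions to a $\delta/2$ fraction of visitors. If this is forbidden, Theorems 1 and 4 still give $\Theta(\sqrt K)$ in the worst case, but the answer for top-$K$ recommendation is open.

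## A Appendix

### A.1 Approximation on Independent Sets

**Lemma 1.** If $|A\setminus B_0|=k\ge1$, then $\kappa(F_A)\le\sqrt{2k}$. Hence $\kappa\le\sqrt{2K}$.

*Proof.* Condition on $T=F_A[p]\cap A$. By augmentation, there is $X\subseteq B_0\setminus A$ with $|X|=|T|$ such that $T\cup(B_0\setminus(A\cup X))$ is independent. So $F_A[p]$ is independent unless it meets $X$, which has conditional probability at most $p|T|$. The probability of dependence is thus at most $p^2k$. Take $p=1/\sqrt{2k}$. ∎

Call a set *cyclic* if it is a union of circuits. The empty set is cyclic.

**Lemma 2.** If $F[p]$ is independent with probability at least $1/2$, then
$$\sum_{U\subseteq F\text{ cyclic}}(p/4)^{|U|}\le2.$$

*Proof.* Write $\operatorname{null}(Z)=|Z|-\operatorname{rank}(Z)$. We first show that, for any $Z\subseteq F$,
$$\sum_{U\subseteq Z\text{ cyclic}}2^{-|U|}\le2^{\operatorname{null}(Z)}. \tag{4}$$
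Given a cyclic $U\subseteq Z$, extend a maximal independent subset of $U$ to a maximal independent subset $I$ of $Z$. Since $\operatorname{rank}(U\cup I)=\operatorname{rank}(U)+|I\setminus U|$, no item of $I\setminus U$ lies in a circuit of $U\cup I$. Hence, if $U\subseteq Z[1/2]\subseteq U\cup I$, the union of the circuits of $Z[1/2]$ is exactly $U$. These events are therefore disjoint for distinct $U$. Each has probability at least $2^{-|U|-\operatorname{null}(Z)}$, which proves (4).

Averaging (4) over $Z=F[p/2]$ bounds the sum in the lemma by $M=\mathbb E\,2^{\operatorname{null}(F[p/2])}$. Consider a random set $\mathbf Z$ with
$$\Pr(\mathbf Z=Z)=\Pr(F[p/2]=Z)\,2^{\operatorname{null}(Z)}/M.$$
Adding an item raises the nullity by at most one. So, given the status of all other items, an item belongs to $\mathbf Z$ with probability at most $p/(1+p/2)\le p$. Revealing items one at a time gives a coupling with $\mathbf Z\subseteq F[p]$. Therefore
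$$1/2\le\Pr(\mathbf Z\text{ is independent})\le1/M,$$
and $M\le2$. ∎

**Lemma 3.** Let $\psi$ be any smooth function, let $0<\lambda\le1/(160\kappa)$, and let $d\ge60K\lambda$ be an integer. Fix $A$ and $w$, and put $H=H_A(w)$. Suppose that $|\psi^{(i)}(x)|\le b\lambda^i$ whenever $i\ge1$ and $|x-H|\le i$. Then the proxy (2) satisfies
$$|Q_A(w)-\psi(H)|\le b/10.$$

*Proof.* Let $F=F_A$. Define commuting operators by $(\nabla_e\psi)(x)=\psi(x+x_e)-\psi(x)$ and $\nabla_S=\prod_{e\in S}\nabla_e$. Then $\Delta_S=(\nabla_S\psi)(0)$. Put
$$\mu(U)=\sum_{T\subseteq U}(-1)^{|U\setminus T|}\,\mathbb 1\{T\in\mathcal S\},$$
so that $\mathbb 1\{S\in\mathcal S\}=\sum_{U\subseteq S}\mu(U)$. Since $1+\nabla_e$ is translation by $x_e$,
$$Q_A(w)=\sum_{U\subseteq F}\mu(U)\Big(\nabla_U\prod_{e\in F\setminus U}(1+\nabla_e)\,\psi\Big)(0)=\sum_{U\subseteq F}\mu(U)\,(\nabla_U\psi)\Big(H-\sum_{e\in U}x_e\Big).$$
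The term $U=\emptyset$ equals $\psi(H)$. For $|U|=i\ge1$, the last difference equals
$$\Big(\prod_{e\in U}x_e\Big)\int_{[0,1]^U}\psi^{(i)}\Big(H-\sum_{e\in U}t_ex_e\Big)\,dt,$$
which is at most $b\lambda^i$ in absolute value.

We always have $|\mu(U)|\le2^{|U|}$. If $|U|\le d$ and $U$ is not cyclic, pick $e\in U$ that lies in no circuit of $U$. Adding $e$ to a subset of $U$ does not affect independence, so the terms of $\mu(U)$ cancel in pairs. Consequently,
$$|Q_A(w)-\psi(H)|\le b\sum_{\emptyset\ne U\subseteq F\text{ cyclic}}(2\lambda)^{|U|}+b\sum_{i>d}\binom{2K}i(2\lambda)^i.$$
By Lemma 2 with $p=1/\kappa$, the first sum is at most $8\kappa\lambda\le1/20$. The second is at most $\sum_{i>d}(4eK\lambda/i)^i\le\sum_{i\ge2}5^{-i}=1/20$. ∎

### A.2 Proofs of the Upper Bounds

**Lemma 4.** The function (3) takes values in $(0,1]$. It is at most $\delta/20$ on $(-\infty,0]$ and at least $0.95$ on $[m,\infty)$. With $\tau=20r^2/m$, it satisfies $|\psi^{(i)}|\le\tau^i\psi$ for all $i\ge1$.

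*Proof.* The function $\chi$ is the distribution function of the Fejér kernel, and $\chi(-u)=1-\chi(u)\le1/u$ for $u>0$. So $\psi(x)\le0.55^r\le\delta/20$ for $x\le0$, and $\psi(x)\ge(1-\frac1{20r})^r\ge0.95$ for $x\ge m$.

The identity $\chi'(u)=\frac1{2\pi}\int_{-1}^1(1-|s|)\cos(su)\,ds$ gives $|\chi^{(i)}|\le1$ for all $i\ge1$. The function $\psi_0=\psi^{1/r}$ is at least $1/2$, and hence $|\psi_0^{(i)}|\le(20r/m)^i\psi_0$. By the product rule, $\psi^{(i)}$ is a sum of $r^i$ terms, each at most $(20r/m)^i\psi$ in absolute value. ∎

**Proof of Theorems 1 and 2.** Since $|\psi'|\le\tau\psi$ and $e^\tau\le2$, Lemma 4 gives $|\psi^{(i)}(x)|\le(2\tau)^i\psi(H)$ for $|x-H|\le i$. Lemma 3 applies with $\lambda=2\tau$ and $b=\psi(H)$. Thus, for all $A$ and $w$,
$$0.9\,\psi(H_A(w))\le Q_A(w)\le1.1\,\psi(H_A(w)). \tag{5}$$

*Estimation.* For the analysis, continue the audit past time $n$ if necessary. The integral formula for differences gives $|\Delta_S|\le\tau^{|S|}$. Let $\varepsilon=\delta e^{-d}/20$, and define the good event
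$$\mathcal E=\big\{|\hat\theta_S-\mathbb E\Delta_S|\le\varepsilon\tau^{|S|}\text{ for all }S\in\mathcal S\big\}.$$
There are at most $L^d$ nonempty sets in $\mathcal S$. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $2L^de^{-N\varepsilon^2/2}\le\delta/(10n)$. On $\mathcal E$, every action satisfies
$$|\hat Q_A-\mathbb EQ_A|\le\varepsilon(1+\tau)^{2K}\le\varepsilon e^d=\delta/20.$$

*Certification.* We always have $B_0\in\mathcal C$. Suppose that $\mathcal E$ holds. If $A\in\mathcal B_\delta$, then (5) and Lemma 4 give
$$\hat Q_A\le1.1(\delta/2+\delta/20)+\delta/20<0.7\delta.$$
So $\mathcal B_\delta\subseteq\mathcal C$. Conversely, if $A\in\mathcal C$, then
$$P(H_A>m)\le\frac{\mathbb EQ_A}{0.9\cdot0.95}\le\frac{0.75\,\delta}{0.855}<0.9\delta.$$

*Conservativeness.* Given the past, an audit step causes harm above $m$ with probability at most $\delta/2$. After the audit, $\mathcal E$ is determined by the past, and on $\mathcal E$ this probability is at most $0.9\delta$. Adding the failure probability of $\mathcal E$ proves (1).

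If $m\ge6400r^2\sqrt{2K}$, then $m\ge6400r^2\kappa$ by Lemma 1, and also $d\le m$. An audit action omits at most $d$ baseline items, so its harm never exceeds $m$. This completes the proof of Theorem 1.

*Regret.* The audit lasts at most $2L^dN/\delta$ steps in expectation, and each step costs at most $K$. The failure of $\mathcal E$ costs at most $K$ in total. For the last stage we use the gap-free bound of [2]. For any family of subsets of $[L]$ of size at most $K$, and any distribution on $[0,1]^L$, the $n$-step regret of CombUCB1 against the best set in the family is at most
$$47\sqrt{KLn\log n}+(\pi^2/3+1)KL.$$
Apply it to $\mathcal C\supseteq\mathcal B_\delta$, conditionally on the audit. Adding the three contributions and using $de^{2d}\le C8^d$ proves Theorem 2. ∎

**Proof of Theorem 3.** Let $\varphi$ be 1-Lipschitz and $\lambda=1/(160\kappa)$. Let $\rho$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has a finite first moment, and its Fourier transform is supported in $[-1,1]$. Bernstein's inequality for such functions gives $\|\rho^{(i)}\|_1\le\|\rho\|_1=1$.

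Let $\psi$ be the convolution of $\varphi$ with $\lambda\rho(\lambda\,\cdot)$. Then $|\psi-\varphi|\le C/\lambda$ and $|\psi^{(i)}|\le\lambda^{i-1}$ for $i\ge1$. Lemma 3 with $d=K$ and $b=1/\lambda$ gives $|Q_A-\varphi(H_A)|\le C\kappa$. Each term of $Q_A$ depends only on an independent set, so $Q_A$ has the same mean under $P$ and $P'$. Taking the supremum over $\varphi$ finishes the proof. ∎

### A.3 Tools for the Lower Bounds

Put $j=m+1$. We identify a real summable sequence $(a_s)_{s\in\mathbb Z}$ with the series $a=\sum_sa_sz^s$, and write $\|a\|=\sum_s|a_s|$. This norm is submultiplicative. The next lemma perturbs $z^j-1$ slightly so that it can be divided by $1-z$ any number of times.

**Lemma 5.** There are an absolute constant $C_0\ge1$ and, for each $j$, series $\zeta$ and $\eta$ such that
$$\|\zeta-(z^j-1)\|\le0.01,\qquad\|\eta\|\le C_0j,\qquad(1-z)\eta\zeta=\zeta.$$
In particular, $\|\zeta\|\le3$.

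*Proof.* View series as functions of $t\in[-\pi,\pi]$ through $z=e^{\mathrm it}$. For $\Lambda\ge1$, Cauchy–Schwarz with weights $1+s^2/\Lambda^2$ and Parseval's identity give the standard bound
$$\|a\|\le C\big(\Lambda^{1/2}\|a\|_{L^2}+\Lambda^{-1/2}\|da/dt\|_{L^2}\big). \tag{6}$$
Let $V(t)$ equal $1$ for $|t|\le1/\Lambda$, equal $0$ for $|t|\ge2/\Lambda$, and be linear in between. Define
$$\zeta=(z^j-1)(1-V(t)),\qquad\eta=\frac{1-V(2t)}{1-z},$$
where $\eta=0$ near $t=0$. Both functions are Lipschitz on the circle and have real coefficients. Since $V(2t)=0$ wherever $\zeta\ne0$, we have $(1-z)\eta\zeta=\zeta$.

The function $(z^j-1)V(t)$ is supported on an interval of length $4/\Lambda$. It is bounded by $2j/\Lambda$ and its derivative by $3j$. By (6), its norm is at most $Cj/\Lambda$.

The function $\eta$ vanishes for $|t|\le1/(2\Lambda)$. Elsewhere, $|\eta|\le C/|t|$ and $|d\eta/dt|\le C/t^2$. By (6), $\|\eta\|\le C\Lambda$. Take $\Lambda$ to be a large constant multiple of $j$. ∎

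For a binary vector $y$, let $|y|$ be its number of ones.

**Lemma 6.** Let $A\in\mathcal B$, $k=|A\setminus B_0|\ge1$, $G\subseteq F_A$, and $\gamma\ge0$. Suppose that a distribution $\pi$ on $\{0,1\}^G$ and series $(h_y)_{y\in\{0,1\}^G}$ satisfy the following conditions.

- **(a)** For every independent $S\subseteq G$, $\ \sum_{u\in\{0,1\}^S}\big\|\sum_{y:\,y_S=u}h_y\big\|\le\gamma$.
- **(b)** $\sum_y\|h_y-\pi(y)z^{-|y|}\zeta\|\le0.02$.
- **(c)** $\pi\big(|G|+j-k\le|y|\le k\big)\ge0.99$.

Then there is a distribution on binary weights on which every $(m,\delta)$-conservative agent has $R(n)\ge n/9$ whenever $n\gamma\le1/9$.

*Proof.* We first encode a pair $(y,s)$ with $-k\le s\le k-|G|$ as a visitor. Extend $y$ to $F_A$ by placing $s+k$ ones on $F_A\setminus G$, in a fixed order. Set $w(e)=y_e$ on $B_0\setminus A$, set $w(e)=1-y_e$ on $A\setminus B_0$, and set $w(e)=\mathbb 1\{e\in A\}$ elsewhere. Then $H_A(w)=|y|+s$. The feedback of any action is a function of $(y_S,s)$ for some independent $S\subseteq G$.

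Let $h(y,s)$ be the coefficient of $z^s$ in $h_y$ if $s$ is in the above range, and zero otherwise. Let
$$h^0(y,s)=\pi(y)\big(\mathbb 1\{|y|+s=j\}-\mathbb 1\{|y|+s=0\}\big).$$
By (c), $|h^0|$ has mass at most $0.02$ outside the range. Together with (b) and Lemma 5, this gives $\sum|h-h^0|\le0.05$. So the positive and negative parts of $h$ each have mass at least $0.95$. Normalize them to distributions $P_+$ and $P_-$. Then
$$P_+(H_A=j)\ge0.9,\qquad P_-(H_A=0)\ge0.9.$$

Discarding values of $s$ preserves (a). Taking $S=\emptyset$ shows that the two masses differ by at most $\gamma$. Hence the laws of $(y_S,s)$ under $P_+$ and $P_-$ are within total variation distance $\gamma/0.95$.

Let $P$ draw from $P_-$ with probability $2\delta$, and otherwise return the indicator vector of $A$. Define $P'$ in the same way from $P_+$. The feedback laws of any action under $P$ and $P'$ are within total variation distance $\gamma$.

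Since $P'(H_A>m)\ge1.8\delta$, constraint (1) forces $\Pr_{P'}(\mathbf A_t=A)\le5/9$. Coupling the two runs gives $\Pr_P(\mathbf A_t=A)\le5/9+n\gamma\le2/3$.

Under $P$, we have $P(H_A>0)\le0.2\delta$, so $A\in\mathcal B_\delta$. Items in $A$ have mean at least $2/3$, and all other items have mean at most $1/3$. Every other action therefore loses at least $1/3$ against $A$, and $R(n)\ge n/9$. ∎

Condition (c) holds automatically when $|G|\le k/2$ and $j\le k/2$.

### A.4 Proofs of the Lower Bounds

Throughout, $c$ is sufficiently small, and we use $1\le m$ and $j\le2m$.

**Proof of Theorem 4.** We verify the conditions of Lemma 6 with $\gamma=0$.

*Case 1: $m\le c\sqrt\kappa$.* Choose $A$ with $\kappa(F_A)=\kappa$, and let $k=|A\setminus B_0|$. We have $\kappa\ge c^{-2}\ge32$, and $j\le k/2$ by Lemma 1. By continuity, $F_A[1/\kappa]$ is dependent with probability exactly $1/2$.

Put $q=16/\kappa\le1/2$. We can sample $F_A[1/\kappa]$ by drawing $G=F_A[1/16]$ and then $G[q]$. Markov's inequality gives $\Pr(|G|>k/2)\le1/4$. So there is a fixed $G$ with $|G|\le k/2$ such that $G[q]$ is dependent with probability at least $1/4$. Let $\pi$ be uniform on $\{0,1\}^G$. Condition (c) holds.

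Let $\Phi$ be the multilinear polynomial that equals $1$ on the dependent subsets of $G$ and $0$ on the independent ones. By Möbius inversion, each of its monomials is indexed by a dependent set. Expand it around $q$ as
$$\Phi(u)=\sum_{U\subseteq G}\beta_U\prod_{e\in U}(u_e-q).$$
Orthogonality under the product Bernoulli$(q)$ measure gives
$$\beta_\emptyset\ge1/4,\qquad\sum_U\beta_U^2\,(q(1-q))^{|U|}\le1. \tag{7}$$
Put $a=(1+z)\eta$ and $\sigma_e=(-1)^{y_e}$. Substituting series into $\Phi$, define
$$h_y=\beta_\emptyset^{-1}\,\pi(y)\,z^{-|y|}\,\Phi\big((q+q\sigma_ea)_{e\in G}\big)\,\zeta.$$

To check (a), fix an independent set $S$. Each monomial of $\Phi$ contains some $e\notin S$. Its contribution to $h_y$ is a product over coordinates, and summing over $y_e$ produces the factor
$$q\big[(1+a)+z^{-1}(1-a)\big]\zeta=qz^{-1}(1+z)\big[1-(1-z)\eta\big]\zeta=0.$$
So (a) holds with $\gamma=0$.

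To check (b), let $\Phi_i(\sigma)=\sum_{|U|=i}\beta_U\prod_{e\in U}\sigma_e$. Then
$$h_y-\pi(y)z^{-|y|}\zeta=\beta_\emptyset^{-1}\pi(y)z^{-|y|}\sum_{i\ge1}\Phi_i(\sigma)\,q^ia^i\zeta.$$
Orthogonality under $\pi$ and (7) give $\mathbb E_\pi|\Phi_i|\le(2/q)^{i/2}$. The sum in (b) is thus at most $12\sum_{i\ge1}(\|a\|\sqrt{2q})^i$. Since $\|a\|\sqrt{2q}\le2C_0j\sqrt{32/\kappa}\le23C_0c$, it is at most $0.02$.

*Case 2: $m\le c\kappa_{\rm pack}$.* Some $F_A$ contains $\nu$ disjoint circuits of size $g$, with $m\le c\nu^{1/g}$. Let $k=|A\setminus B_0|$. Every item of $F_A$ lies in a basis, so $g\ge2$. Also $g\nu\le2k$ and $\nu\ge c^{-g}\ge8g$.

Let $b=\lfloor\nu/(4g)\rfloor\ge\nu/(8g)$, and let $G$ be the union of $gb$ of the circuits. Then $|G|\le k/2$ and $j\le2c\nu\le k/2$, so (c) holds for any $\pi$.

For a count vector $v=(v_1,\dots,v_g)$, let $\pi_v$ be uniform over those $y\in\{0,1\}^G$ in which exactly $v_i$ of the circuits have $i$ ones, for each $i\in[g]$. On its support, $|y|=t(v):=\sum_i i\,v_i$. Let $\mathbf e_1,\dots,\mathbf e_g$ be the unit vectors and $\mathbf e_0=0$. For $v\in\Omega=\{0,\dots,b-1\}^g$, define the signed measure
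$$\xi_v=\sum_{i=0}^g(-1)^i\binom gi\,\pi_{v+\mathbf e_i}.$$

We claim that $\xi_v$ has zero marginal on every independent set $S$. By symmetry, $\pi_{v+\mathbf e_i}$ can be sampled as follows. Pick one of the $gb$ circuits uniformly, give it a uniform pattern with $i$ ones, and fill the other circuits uniformly with counts $v$. Fix the picked circuit and the other patterns. The sum over $i$ then gives each pattern on the picked circuit the weight $+1$ or $-1$, according to its parity. This circuit has an item outside $S$, and summing over that item's bit gives zero.

It follows that (a) holds with $\gamma=0$ for
$$h_y=b^{-g}\sum_{v\in\Omega}\xi_v(y)\,z^{-t(v)}\,\eta^g\zeta.$$
Let $\pi^{(i)}=b^{-g}\sum_{v\in\Omega}\pi_{v+\mathbf e_i}$ and $\pi=\pi^{(0)}$. Since $t(v)=|y|-i$ on the support of $\pi_{v+\mathbf e_i}$,
$$h_y=z^{-|y|}\sum_{i=0}^g\binom gi(-z)^i\,\pi^{(i)}(y)\,\eta^g\zeta.$$
Replacing every $\pi^{(i)}$ by $\pi$ turns this into $\pi(y)z^{-|y|}(1-z)^g\eta^g\zeta=\pi(y)z^{-|y|}\zeta$. The box $\Omega$ differs from a unit translate in $2b^{g-1}$ points, so $\sum_y|\pi^{(i)}(y)-\pi(y)|\le2/b$. The sum in (b) is therefore at most
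$$\frac{6\,(2C_0j)^g}{b}\le48g\,(4C_0c)^g\le0.02.$$
Lemma 6 completes both cases. ∎

**Proof of Theorem 5.** Let $A\cap B_0=\emptyset$, so that $k=K\ge c^{-2}$. Choose $G\subseteq F_A$ of size $\lceil3K/2\rceil$, let $\pi$ be uniform, and put $h_y=\pi(y)z^{-|y|}\zeta$. Condition (b) is immediate. Since $|G|+j-K\le0.6K$, condition (c) follows from Chebyshev's inequality.

An independent set misses $u\ge K/2$ items of $G$. For such a set, the sum in (a) equals $\|\omega^u\zeta\|$, where $\omega=(1+z)/2$. Binomial probabilities are unimodal, so $\|(1-z)\omega^v\|$ is twice the largest coefficient of $\omega^v$, and hence at most $2/\sqrt v$.

Take $v=\lceil(2eC_0j)^2\rceil$ and $i=\lfloor K/(2v)\rfloor$. Using $\zeta=((1-z)\eta)^i\zeta$, $\|\omega\|=1$, and $iv\le u$, we obtain
$$\|\omega^u\zeta\|\le3\big(\|\eta\|\,\|(1-z)\omega^v\|\big)^i\le3e^{-i}.$$
So (a) holds with $\gamma=3e^{-i}$. Since $v\le Cm^2$ and $K/m^2\ge c^{-2}$, we have $1/(9\gamma)\ge\exp(cK/m^2)$. Now apply Lemma 6. ∎

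**Proof of Corollary 1.** The general bounds follow from Theorems 1, 2, and 4, and Lemma 1.

Suppose that, within each $F_A$ and for each $g$, every item lies in at most $D^g$ circuits of size $g$. A maximal disjoint family of such circuits has at most $\kappa_{\rm pack}^g$ members, and it meets every circuit of size $g$. So $F_A$ has at most $g(D\kappa_{\rm pack})^g$ circuits of size $g$. For $p=1/(4D\kappa_{\rm pack})$, the set $F_A[p]$ is dependent with probability at most $\sum_{g\ge2}g4^{-g}<1/2$. Hence $\kappa\le4D\kappa_{\rm pack}$.

In a graph of maximum degree $D$, an edge lies on at most $D^g$ cycles of length $g$, which proves the claim for spanning trees.

In a laminar matroid, a circuit of size $g$ is contained in a set with quota $g-1$. The sets with this quota that contain a given item are nested. The largest of them meets $F_A$ in at most $2(g-1)$ items, because $F_A$ is covered by two bases. So the item lies in at most $4^g$ circuits of size $g$ within $F_A$, and we may take $D=4$. ∎
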